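# One Sample or Two? Variance and Tails of Hybrid Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid SARAH–SGD estimator of Tran-Dinh, Pham, Phan, and Nguyen draws two independent samples per iteration. The STORM estimator uses the same formula with one shared sample, and the two have the same complexity. We show that variance ranks them in one order and tails rank them in the other. On every nondegenerate least-squares problem with bounded data, independence strictly decreases the stationary covariance. However, the shared-sample method is always sub-Gaussian, while independence produces polynomial tails at arbitrarily small step-sizes. For normalized features with a density bounded above and below, the tail index is asymptotic to $\log(\eta/\alpha)/\sqrt{2\alpha\eta}$ in every dimension $p\ge2$, where $\eta$ is the step-size and $\alpha$ is the weight of the SGD term. We also find the order of the index for finite data and in the worst case. A gap persists for logistic and locally convex losses: after $m$ iterations, the output misses the minimizer by a fixed distance with probability $e^{-\Theta(m^{2/3})}$ for one sample and $e^{-\Theta(m^{1/2})}$ for two.

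## 1 Introduction

The hybrid method of [1] minimizes $f(x):=\mathbb E[f(x;\xi)]$ over $\mathbb R^p$ by the iteration

$$
x_t=x_{t-1}-\eta v_{t-1},\qquad
v_t=\beta v_{t-1}+\beta\big(\nabla f(x_t;\xi_t)-\nabla f(x_{t-1};\xi_t)\big)+\alpha\nabla f(x_t;\zeta_t),
\tag{1}
$$

where $\beta\in(0,1)$ and $\alpha:=1-\beta$. In [1], the sample $\xi_t$ of the SARAH term [2] is independent of the sample $\zeta_t$ of the SGD term, which costs a third gradient evaluation. Setting $\zeta_t=\xi_t$ gives the STORM estimator [3]. We ask: *what does the independent sample change?*

**Our goals and assumptions:** We interpolate between the two methods. At each iteration, $\zeta_t$ is drawn afresh with probability $\rho\in[0,1]$ and equals $\xi_t$ otherwise. Thus $\rho=1$ is the estimator of [1] and $\rho=0$ is that of [3]. Except in Subsection 3.4, we work with least squares.

**Assumption 1.1.** We have $p\ge2$, $\xi=(a,b)$, and $f(x;\xi)=\frac12(a^\top x-b)^2$. Moreover:

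- (a) (**Bounded data**) $\|a\|\le1$, and $b$ is bounded.
- (b) (**Nondegenerate noise**) At a minimizer $x^\star$, the covariance $S_\star$ of $\nabla f(x^\star;\xi)$ is positive definite.

Then $H:=\mathbb E[aa^\top]\succeq\mu I$ for some $\mu>0$. We translate so that $x^\star=0$.

**Our key idea:** Let $A_t$ and $B_t$ be the Hessians of the samples $\xi_t$ and $\zeta_t$. Without its additive noise, (1) reads

$$
x_{t+1}-x_t=\beta(I-\eta A_t)(x_t-x_{t-1})-\alpha\eta B_tx_t. \tag{2}
$$

This is an oscillator in which $\xi_t$ supplies friction and $\zeta_t$ supplies force. A shared sample brakes in the same direction in which it pushes. Independent samples can push in one direction while braking in another. A rotating force can then drive the iterates outward along a logarithmic spiral. We construct the best spiral and prove that no other sample sequence gives a heavier tail at leading order.

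**Related work:** Both sampling rules attain $\mathcal O(\varepsilon^{-3})$ complexity [1, 3, 4], which is optimal [5]. The authors of ROOT-SGD [6] point out the difference between the rules and analyze the shared one. High-probability upper bounds for recursive estimators appear in [7]. We know of no earlier result that separates the two rules.

The extrapolated point in Lemma 2.1 comes from implicit gradient transport [8], and we do not claim the resulting link between STORM and averaged SGD as new. Moment criteria for random affine recursions go back to Kesten [9]. They explain heavy tails of SGD in [10, 11], where, for least squares, the factors $I-\eta A_t$ must sometimes expand. In our setting they never do. For general linear stochastic approximation, [12] gives polynomial concentration bounds and shows that exponential bounds can fail. Instability of momentum under changing Hessians is studied in [13], and our construction for finite data is a form of classical parametric resonance.

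**Our contribution:** We prove the following.

- (a) The stationary covariance is strictly decreasing in $\rho$, for all $\beta\in(0,1)$ and $\eta\in(0,2)$.
- (b) The stationary law is sub-Gaussian for $\rho=0$. For $\rho>0$ and sufficiently varied features, it has only finitely many moments, for all such $\beta$ and $\eta$.
- (c) We compute the tail index as $\alpha/\eta\to0$. For features with a density, its leading constant depends on neither the dimension, the density, the labels, nor $\rho$. The index has order $(\alpha\eta)^{-1/2}$ for finite data and order $1/\eta$ in the worst case.
- (d) With the parameter scaling of [1], the failure probabilities of the two methods decay with different powers of $m$ in the exponent.

**Paper organization:** Section 2 gives two lemmas on the recursion (1). Section 3 states the main results, and the appendices contain the proofs.

**Notation:** We write $\|x\|_N^2:=x^\top Nx$ for $N\succeq0$. Positive constants $c,C$ may change between lines. Unless stated otherwise, they depend only on the problem and on $\rho$. The symbol $\asymp$ means equality up to such constants.

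## 2 The hybrid estimator as a random affine recursion

The state $X_t:=(x_t,v_t)$ satisfies $X_t=M_tX_{t-1}+U_t$ with bounded i.i.d. pairs $(M_t,U_t)$. We call $X\mapsto M_tX$ the *homogeneous recursion* and put $\Pi_t:=M_t\cdots M_1$.

**Lemma 2.1.** *The points $z_t:=x_t-(\eta/\alpha)v_t$ satisfy*

$$
x_{t+1}=\beta x_t+\alpha z_t,\qquad
z_{t+1}=z_t-\eta\big[\nabla f(x_{t+1};\zeta_{t+1})+A_{t+1}(z_t-x_{t+1})\big]. \tag{3}
$$

*If $\eta\in(0,2)$, then $X_t$ converges in law from every starting point to a unique stationary law. This law has mean zero and finite second moments.*

For $\rho=0$, the bracket in (3) equals $\nabla f(z_t;\xi_{t+1})$. In that case $z_t$ is SGD and $x_t$ is its moving average.

Let $x_\infty$ have the stationary law of $x_t$. Its covariance and *tail index* are

$$
\Sigma_\rho:=\mathbb E[x_\infty x_\infty^\top],\qquad
q_\rho:=\sup\{q>0:\mathbb E\|x_\infty\|^q<\infty\}.
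$$

Equivalently, $\limsup_{r\to\infty}\log\mathbb P(\|x_\infty\|>r)/\log r=-q_\rho$. Since $v_t=(x_t-x_{t+1})/\eta$, the full state has the same index, in any linear coordinates. We use the following version of the classical moment criteria.

**Lemma 2.2.** *Let $\eta\in(0,2)$.*

- *(a) Suppose that $q\ge1$ and that a norm $V$ satisfies $\mathbb E[V(M_1X)^q]<1$ whenever $V(X)=1$. Then $q_\rho\ge q$.*
- *(b) Let $\rho>0$ and $\Gamma>1$. Let $Q$ be a function with $0<Q(X)\le C\|X\|$ on a nonempty set $\mathcal K$. Suppose that, for some $T$ and all $X\in\mathcal K$,*
$$\mathbb P\big(\Pi_TX\in\mathcal K,\ Q(\Pi_TX)\ge\Gamma Q(X)\big)\ge P_0>0.$$
*Then $q_\rho\le\log(1/P_0)/\log\Gamma$.*
- *(c) Let $\rho>0$, and let $\Phi$ be a matrix with spectral radius greater than $\Gamma>1$. There is $\delta>0$, depending only on $\Phi$ and $\Gamma$, such that the conclusion of (b) holds whenever*
$$\mathbb P\big(\|\Pi_TX-\Phi X\|\le\delta\|X\|\big)\ge P_0>0\quad\text{for all }X.$$

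## 3 Independent versus shared samples

### 3.1 Stationary covariance

**Theorem 3.1.** *Let $\beta\in(0,1)$ and $\eta\in(0,2)$. If $0\le\rho<\rho'\le1$, then $\Sigma_{\rho'}\prec\Sigma_\rho$.*

In particular, the method of [1] has strictly smaller stationary expected loss and expected squared gradient norm than STORM with the same parameters. The proof shows that the SARAH noise enters with weight $\beta^2$ when $\rho=1$ and with weight $\beta$ when $\rho=0$.

### 3.2 Light and heavy tails

High moments are ordered in the opposite way.

**Theorem 3.2.** *Let $\beta\in(0,1)$ and $\eta\in(0,2)$.*

- *(a) If $\rho=0$, then $\mathbb E\exp(\theta\|x_\infty\|^2)<\infty$ for some $\theta>0$.*
- *(b) If $\rho>0$ and the support of $a$ contains a great circle of the unit sphere, then $q_\rho<\infty$.*

Thus, for such features, neither a small step-size nor rare resampling removes the polynomial tail.

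### 3.3 The tail index

We now consider $\alpha\ll\eta$. This includes the choice $\eta\asymp m^{-1/3}$, $\alpha\asymp m^{-2/3}$ made in [1, Theorem 3.1] for a run of $m$ iterations.

**Theorem 3.3.** *Fix the problem and $\rho>0$. Let $\alpha/\eta\to0$ with $0<\eta\le1/8$.*

- *(a) If $a$ has a density on the unit sphere that is bounded above and bounded away from zero, then*
$$
q_\rho=(1+o(1))\,\frac{\log(\eta/\alpha)}{\sqrt{2\alpha\eta}}.
$$
- *(b) If $a$ takes finitely many values, then $q_\rho\asymp(\alpha\eta)^{-1/2}$.*

For a fixed problem, the index is therefore large when $\beta$ is close to one. This growth is not uniform over problems.

**Theorem 3.4.** *There are absolute constants $c,C$ such that the following hold for all $\eta\in(0,2)$.*

- *(a) We have $q_\rho\ge c/\eta$ for all $\beta$, all $\rho$, and all problems satisfying Assumption 1.1.*
- *(b) If $\alpha\le10^{-4}\eta$, then some such problem in $\mathbb R^2$ has $q_1\le C/\eta$.*

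For a step-size of order one, the worst-case index is thus bounded by an absolute constant, however small $\alpha$ is. The example has one rarely observed feature.

### 3.4 Extension to nonquadratic losses and finite horizons

Least squares does not have the uniformly bounded variance assumed in [1], and a tail index concerns large excursions. The last result shows that the separation depends on neither feature.

**Assumption 3.1.** We have $p\ge2$ and $f=\frac1n\sum_{i=1}^nf_i$ with uniform sampling. Here $f_i(x)=\ell_i(a_i^\top x)$, the $\ell_i$ are $C^2$, and the unit vectors $a_i$ span $\mathbb R^p$. At a stationary point $x^\star$ of $f$, we have $\ell_i''(a_i^\top x^\star)>0$ for all $i$ and $\nabla f_j(x^\star)\ne0$ for some $j$.

This covers logistic regression with spanning normalized features and a finite minimizer, which satisfies all assumptions of [1]. The losses may also be nonconvex away from $x^\star$.

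**Theorem 3.5.** *Under Assumption 3.1, run (1) from $x_0=x^\star$ and $v_0=\nabla f(x_0)=0$, with $\eta\asymp m^{-1/3}$ and $\alpha\asymp m^{-2/3}$. Choose $\widetilde x_m$ uniformly from $x_0,\dots,x_m$. For every sufficiently small $r>0$ and all $m\ge m_0(r)$,*

$$
-\log\mathbb P\big(\|\widetilde x_m-x^\star\|\ge r\big)\asymp
\begin{cases}
r^2m^{2/3}&\text{if }\rho=0,\\
r^{1/2}m^{1/2}&\text{if }\rho>0,
\end{cases}
$$

*with constants independent of $r$ and $m$.*

## 4 Conclusion

The independent sample in the hybrid estimator lowers the variance and makes large errors more likely. On least squares it can replace a sub-Gaussian law by one with a polynomial tail, and on logistic regression it lowers the exponent of the failure probability. Bounds on second moments cannot detect either effect. The exact constant in Theorem 3.3(b) and the case of varying parameters remain open.

## A Appendix: Properties of the recursion

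In one-step calculations, a prime marks the next iterate, and expectations are conditional on the current state. Put $d:=z-x'=\beta(z-x)$. By (3), the homogeneous recursion is

$$
z'=z-\eta g,\qquad g:=Bx'+Ad,\qquad \mathbb Eg=Hz.
$$

Since $d=(\beta/\alpha)(x'-x)$, every $N\succeq0$ satisfies

$$
\tfrac\beta\alpha\big(\|x'\|_N^2-\|x\|_N^2\big)\le2\langle x',Nd\rangle. \tag{4}
$$

We also use the nonincreasing function $\varphi(k):=\max_{\|u\|=1}\mathbb E e^{-k(a^\top u)^2}$. By convexity, $\varphi(k)\le1-(1-e^{-k})\mu<1$ for $k>0$.

### A.1 The proof of Lemma 2.1: The stationary law

Formula (3) follows from $v'=\beta(I-\eta A)v+\alpha\nabla f(x';\zeta)$ and $z-x'=-(\eta\beta/\alpha)v$.

Let $N:=\mathbb E(A-H)^2$. Then $\mathbb E[BA]=\mathbb EA^2-\rho N$ and $\mathbb EA^2\preceq H$. Hence

$$
\mathbb E\|g\|^2=\mathbb E\|Az\|^2-2\rho\langle x',Nd\rangle\le\|z\|_H^2-2\rho\langle x',Nd\rangle.
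$$

Set $c_0:=\eta(2-\eta)\mu/2$ and $V^2:=\|z\|^2+\rho\eta^2\frac\beta\alpha\|x\|_N^2+c_0\|x\|^2$. Using (4) and $\|x'\|^2\le\beta\|x\|^2+\alpha\|z\|^2$, we obtain for the homogeneous recursion

$$
\mathbb E[V'^2]\le V^2-c_0\|z\|^2-c_0\alpha\|x\|^2.
$$

Thus $\mathbb E\|\Pi_t\|^2$ decays geometrically. The series $\sum_{k\ge0}M_1\cdots M_kU_{k+1}$ converges in $L^2$, and its law is stationary and attracts every initial law. Taking stationary expectations in (1) gives $\mathbb Ev=0$ and then $H\mathbb Ex=0$. ∎

### A.2 The proof of Lemma 2.2: Moment criteria

(a) By compactness, the contraction is uniform on $\{V=1\}$. Hence $\mathbb E\|\Pi_t\|^q$ decays geometrically, and the series above converges in $L^q$.

(b) We first show that the stationary law lies in no affine hyperplane. Let $S(x)$ be the covariance of $\nabla f(x;\xi)$. The gradient is affine in $x$ and $\mathbb Ex_t=0$, so $\mathbb ES(x_t)\succeq S_\star$. Conditioning on the past, on $\xi_t$, and on the decision to resample gives

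$$
\operatorname{Var}\big(\langle u_1,x_t\rangle+\langle u_2,v_t\rangle\big)\ge\rho\alpha^2\|u_2\|_{S_\star}^2.
$$

If this variance vanishes, then $u_2=0$ and $\langle u_1,x_t\rangle$ is constant. It follows that $\langle u_1,v_t\rangle=0$, so $u_1=0$ by the same inequality.

Now suppose that the stationary $q$-th moment is finite. Let $X,\widehat X$ be independent stationary states, independent of the samples. The map $M\mapsto\mathbb E\|M(X-\widehat X)\|^q$ is continuous and positive on the unit sphere of matrices. Driving both states with the same samples therefore yields

$$
c\,\mathbb E\|\Pi_t\|^q\le\mathbb E\|\Pi_t(X-\widehat X)\|^q\le2^{q+1}\mathbb E\|X\|^q,
$$

with $c>0$ independent of $t$. The hypothesis and the Markov property give $\mathbb E\|\Pi_{kT}\|^q\ge c'(P_0\Gamma^q)^k$ for all $k$. Hence $P_0\Gamma^q\le1$.

(c) Choose $\Gamma'\ge\Gamma$ below the spectral radius and different from the modulus of every eigenvalue. Split $X=X_++X_-$ according to the eigenvalues of modulus above and below $\Gamma'$. The two invariant subspaces have norms for which

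$$
|\Phi X_+|_+\ge(\Gamma'+c)|X_+|_+,\qquad|\Phi X_-|_-\le(\Gamma'-c)|X_-|_-.
$$

Put $Q(X):=|X_+|_+-|X_-|_-$. For small $\delta$, the bound $\|X'-\Phi X\|\le\delta\|X\|$ implies $Q(X')\ge\Gamma'Q(X)$. Apply (b) with $\mathcal K=\{Q>0\}$. ∎

## B Appendix: Analysis for least squares

### B.1 The proof of Theorem 3.1: Ordering of covariances

Consider the stationary process. Put $e_t:=v_t-Hx_t$ and $\psi(x;\xi):=\nabla f(x;\xi)-Hx$. Then

$$
x_{t+1}=(I-\eta H)x_t-\eta e_t,\qquad e_t=\beta e_{t-1}+\Delta_t,
$$

where

$$
\Delta_t:=\beta\big(\psi(x_t;\xi_t)-\psi(x_{t-1};\xi_t)\big)+\alpha\psi(x_t;\zeta_t)
$$

is a martingale difference. This linear system is stable, so $x_t=\sum_kF_k\Delta_{t-k}$ and $v_t=\sum_kG_k\Delta_{t-k}$. The deterministic coefficients do not depend on $\rho$, and $F_1=-\eta I$, $G_0=I$.

Let $D_\rho:=\mathbb E[\Delta_t\Delta_t^\top]$. The covariances of $x_t$ and $v_t$ are $\mathcal XD_\rho$ and $\mathcal VD_\rho$, where

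$$
\mathcal XD:=\sum_kF_kDF_k^\top,\qquad\mathcal VD:=\sum_kG_kDG_k^\top.
$$

Both maps preserve positive definiteness. So does $\mathcal TD:=\mathbb E[(A-H)D(A-H)]$. Otherwise some $u\ne0$ would satisfy $aa^\top u=Hu\ne0$ almost surely. All features would then be parallel, contradicting $H\succ0$ and $p\ge2$.

The cross term in $D_\rho$ vanishes when $\zeta_t$ is resampled. When it is shared, apply the identity

$$
u(u-w)^\top+(u-w)u^\top=uu^\top-ww^\top+(u-w)(u-w)^\top
$$

with $u=\psi(x_t;\xi_t)$ and $w=\psi(x_{t-1};\xi_t)$. By stationarity, $\mathbb E[uu^\top]=\mathbb E[ww^\top]=S_\star+\mathcal T\Sigma_\rho$. Also, $u-w=-\eta(A_t-H)v_{t-1}$. Consequently,

$$
D_\rho=\alpha^2S_\star+\mathcal L_\rho D_\rho,\qquad
\mathcal L_\rho:=\alpha^2\mathcal T\mathcal X+\beta(1-\rho\alpha)\eta^2\mathcal T\mathcal V.
$$

The map $\mathcal L_\rho$ preserves the semidefinite order, and $\mathcal L_\rho D_\rho\prec D_\rho$ with $D_\rho\succ0$. Its powers therefore decay geometrically. Subtracting the equations for $\rho$ and $\rho'$ gives

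$$
D_\rho-D_{\rho'}=(\rho'-\rho)\alpha\beta\eta^2\sum_{k\ge0}\mathcal L_{\rho'}^k\mathcal T\mathcal VD_\rho\succ0.
$$

Applying $\mathcal X$ proves the theorem. ∎

### B.2 The proof of Theorem 3.2: Light and heavy tails

In this proof, constants may depend on $\beta$ and $\eta$.

(a) Here $z'=z-\eta a(a^\top z-b)$. Put $s:=a^\top z$. Since $\eta<2$ and $b$ is bounded,

$$
\|z'\|^2\le\|z\|^2-2\eta s(s-b)+\eta^2(s-b)^2\le\|z\|^2-cs^2+C.
$$

Choose $\theta>0$ with $\kappa:=e^{\theta C}\varphi(1)<1$. Treating $c\theta\|z\|^2\ge1$ and its complement separately gives $\mathbb Ee^{\theta\|z'\|^2}\le\kappa e^{\theta\|z\|^2}+C'$. Starting from $X_0=0$, we get $\sup_t\mathbb Ee^{\theta\|z_t\|^2}<\infty$. Each $x_t$ is a convex combination of $z_0,\dots,z_{t-1}$. Jensen's inequality and Fatou's lemma now give (a).

(b) Identify the plane of the great circle with $\mathbb C$. Projecting a vector onto the line at angle $\phi$ from it multiplies the vector by $e^{i\phi}\cos\phi$.

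We seek a solution $x_t=\lambda^t$ of (2). Take the feature of $\xi_t$ at angle $\pi/4$ from $x_t-x_{t-1}$, and the feature of $\zeta_t$ at angle $\pi/2+s$ from $x_t$. Then (2) becomes

$$
\lambda-1=\beta(1-\eta\omega)(1-\lambda^{-1})+i\alpha\eta e^{is}\sin s,\qquad\omega:=\tfrac{1+i}2.
$$

At $s=0$, the root $\lambda=1$ is simple. The implicit function theorem gives

$$
\lambda(s)=1+\frac{i\alpha\eta}{\alpha+\beta\eta\omega}\,s+\mathcal O(s^2).
$$

The coefficient of $s$ has positive real and imaginary parts. We can thus choose $s>0$ so that $|\lambda|>1$ and $\arg\lambda=2\pi/T$ for an integer $T$.

The chosen features are $T$-periodic, and the product $\Phi$ of their $T$ update matrices has the eigenvalue $|\lambda|^T>1$. Since $\rho>0$, the matrix $\Pi_T$ lies in any given neighborhood of $\Phi$ with positive probability. Lemma 2.2(c) gives $q_\rho<\infty$. ∎

### B.3 The proof of Theorem 3.3: Lower bounds on the index

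Put $\epsilon:=\sqrt{\alpha/\eta}$, $h:=\sqrt{\alpha\eta}$, and $w:=v/\epsilon$. Note that $h=\epsilon\eta$ and $\alpha=\epsilon h$. The homogeneous recursion becomes

$$
x'=x-hw,\qquad w'=\beta(I-\eta A)w+hBx'. \tag{5}
$$

We apply Lemma 2.2(a) with

$$
y:=x-\epsilon H^{-1}w,\qquad V^2:=\|y\|^2+2\|w\|^2,\qquad q:=\theta/h.
$$

For part (a), take $\theta:=(1-\kappa)\sqrt2\log(1/\epsilon)$ with any fixed $\kappa\in(0,1)$. For part (b), $\theta$ is a small constant chosen below. In both cases, $q\alpha\to0$ and $q\eta\to\infty$.

Let $V=1$, $s:=\|w\|$, and $F:=\langle w,Aw\rangle\ge\|Aw\|^2$. Then $x'=y+\mathcal O(\epsilon s)$. From (5) and $2h\eta\sqrt F\le\eta^2F+h^2$, we obtain

$$
\begin{aligned}
y'-y&=h(H^{-1}A-I)w-\alpha H^{-1}By+\mathcal O(\epsilon\alpha),\\
\|w'\|^2-s^2&\le-2\eta(1-\eta)F+2h\langle w,By\rangle+2\eta\alpha+C\alpha(\epsilon+s^2).
\end{aligned}
$$

Hence $\log V'\le\frac12(V'^2-1)\le Z$, where

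$$
\begin{aligned}
Z:={}&-2\eta(1-\eta)F+h\langle H^{-1}y,Aw\rangle+h\langle w,(2B-I)y\rangle\\
&-\alpha\langle H^{-1}y,By\rangle+2\eta\alpha+C\alpha(\epsilon+s^2).
\end{aligned}
$$

It suffices to show $\mathbb Ee^{qZ}<1$. Put $k:=q\eta s^2$, and let $k_0>0$ be a small constant.

*Case 1: $k\le k_0$.* Here $s=o(1)$ and $\|y\|=1-o(1)$, so

$$
\mathbb EZ=-2\eta(1-\eta)\|w\|_H^2+2h\langle w,Hy\rangle-\alpha+2\eta\alpha+o(\alpha).
$$

We have $2h\langle w,Hy\rangle\le\frac32\eta\|w\|_H^2+\frac23\alpha$ and $\eta\le\frac18$. Therefore

$$
\mathbb EZ\le-\tfrac14\eta\|w\|_H^2-\tfrac1{12}\alpha+o(\alpha)\le-c(\eta s^2+\alpha).
$$

Since $hs\le\eta s^2+\alpha$, we also have $|Z|\le C(\eta s^2+\alpha)$. Moreover, $q(\eta s^2+\alpha)\le k_0+o(1)$. If $k_0$ is small enough, independently of $\theta$, then

$$
\mathbb Ee^{qZ}\le1+q\mathbb EZ+q^2\mathbb EZ^2<1.
$$

*Case 2: $k>k_0$.* Use $h\langle H^{-1}y,Aw\rangle\le\frac12\eta F+C\alpha$ and $\|2B-I\|\le1$. These give $Z\le-\eta F+hs\|y\|+C\alpha$. The constraint $V=1$ implies $s\|y\|\le\min\{s,1/\sqrt8\}$. Thus

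$$
\mathbb Ee^{qZ}\le\exp\big(\theta\min\{s,1/\sqrt8\}+o(1)\big)\,\varphi(k). \tag{6}
$$

For part (b), choose $\theta$ with $e^\theta\varphi(k_0)<1$.

For part (a), if $s\le\theta^{-2}$, then (6) is at most $(1+o(1))\varphi(k_0)<1$. Otherwise $k\ge\theta^{-3}/\epsilon$. The upper bound on the density gives $\mathbb P(|a^\top u|\le t)\le Ct$ for all unit $u$, and hence $\varphi(k)\le Ck^{-1/2}$. So (6) is at most $C\theta^{3/2}\epsilon^{\kappa/2}=o(1)$.

In both parts, $q_\rho\ge\theta/h$ for small $\epsilon$. This proves the lower bounds, because $\sqrt2\log(1/\epsilon)/h=\log(\eta/\alpha)/\sqrt{2\alpha\eta}$. ∎

### B.4 The proof of Theorem 3.3: Upper bounds on the index

We keep the coordinates $X=(x,w)$ of (5).

**(a)** Identify a plane with $\mathbb C$, and set

$$
\lambda:=\frac{e^{i\pi/3}}{\sqrt2},\qquad u(s):=e^{i(s\operatorname{Im}\lambda-\pi/3)},\qquad s_0:=\frac{2\pi}{\operatorname{Im}\lambda}.
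$$

Regard $u(s)$ as a real unit vector, and consider the $s_0$-periodic system

$$
\dot x=-w,\qquad\dot w=u(s)u(s)^\top x,
$$

written as $\dot X=J(s)X$. The spiral $x=e^{\lambda s}$, $w=-\lambda x$ solves this system, because the projection of $x$ onto $u(s)$ is $\frac12e^{-i\pi/3}x=-\lambda^2x$. The propagator $\Phi$ over one period therefore has the eigenvalue $e^{s_0/\sqrt8}$. Fix $1<\Gamma<e^{s_0/\sqrt8}$, and take $\delta$ from Lemma 2.2(c).

Fix a small $\iota>0$, and let $T:=\lceil s_0/h\rceil$. Define a law $\mathbb Q$ on $T$ steps by drawing the two features independently at step $t+1$ as follows:

- The feature of $\zeta$ is uniform on the spherical cap of radius $\iota$ around $u(th)$.
- The feature of $\xi$ is uniform on the spherical band $|a^\top\hat w_t|\le\iota\sqrt\epsilon$. Here $\hat w_t:=w_t/\|w_t\|$, or any fixed unit vector if $w_t=0$.

The band has uniform measure at least $c\iota\sqrt\epsilon$. Since $\rho>0$ and the density is bounded below, the true law of the features dominates $(c_\iota\sqrt\epsilon)^T\mathbb Q$, where $c_\iota>0$ does not depend on $\alpha$ or $\eta$.

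Under $\mathbb Q$, the friction term satisfies $\|\eta Aw\|^2\le h\iota^2\|w\|^2$. By symmetry of the band, its conditional mean is parallel to $w$ and has norm at most $h\iota^2\|w\|$. Thus (5) takes the form

$$
X_{t+1}=(I+hJ(th))X_t+R_t+W_t.
$$

Here $\|R_t\|\le Ch(\iota+\epsilon)\|X_t\|$, and $W_t$ is conditionally centered with conditional second moment at most $h\iota^2\|X_t\|^2$.

The second moment of $X_t$ grows by at most a factor $1+Ch$ per step, so it is at most $C\|X_0\|^2$ for $t\le T$. The partial products of the deterministic matrices $I+hJ(th)$ are bounded, and their full product is $\Phi+\mathcal O(h)$. Unrolling the recursion and using orthogonality of the martingale differences gives

$$
\mathbb E_{\mathbb Q}\|X_T-\Phi X_0\|^2\le C(\iota+\epsilon)^2\|X_0\|^2.
$$

For small $\iota$ and $\epsilon$, Chebyshev's inequality verifies the hypothesis of Lemma 2.2(c) with $P_0=\frac12(c_\iota\sqrt\epsilon)^T$. Hence

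$$
q_\rho\le(1+o(1))\frac{s_0\log(1/\epsilon)}{2h\log\Gamma}.
$$

Letting $\log\Gamma\uparrow s_0/\sqrt8$ matches the lower bound.

**(b)** Choose linearly independent features $a_1,a_2$ of positive probability. Let $P$ be the projection onto $a_1^\perp$, and put $\nu:=\|Pa_2\|>0$. Keep $A=a_1a_1^\top$ throughout. Use $B=a_2a_2^\top$ for $\lceil\pi/(2\nu h)\rceil$ steps, and then $B=a_1a_1^\top$ for $\lceil3/(\nu h)\rceil$ steps. This sequence has length $T\le C/h$ and probability at least $e^{-C/h}$.

Along this sequence, (5) gives $\|X_t\|\le C\|X_0\|$ and

$$
Pw_{t+1}=\beta Pw_t+hPB_{t+1}x_{t+1},\qquad
\|(I-P)w_t\|\le(e^{-c\eta t}+C\epsilon)\|X_0\|.
$$

The component $(I-P)w$ therefore contributes only $\mathcal O(\epsilon)\|X_0\|$ to the final state. As $\epsilon\to0$, the product of the update matrices converges to a fixed matrix $\Phi$. This matrix replaces $w$ by $Pw$ and then follows $\dot x=-w$, $\dot w=PBx$ through the two phases.

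On the invariant plane where $x$ and $w$ are parallel to $Pa_2$, the matrix $\Phi$ equals

$$
\begin{pmatrix}1&-3/\nu\\0&1\end{pmatrix}
\begin{pmatrix}0&-1/\nu\\\nu&0\end{pmatrix}
=\begin{pmatrix}-3&-1/\nu\\\nu&0\end{pmatrix}.
$$

Its spectral radius is $(3+\sqrt5)/2>2$. Lemma 2.2(c) gives $q_\rho\le C/h$. ∎

### B.5 The proof of Theorem 3.4: The worst case

All constants in this proof are absolute.

(a) Use the notation of Appendix A, and set $V^2:=\|z\|^2+\|z-x\|^2+\eta\frac\beta\alpha\|x\|_H^2$. Since $z'-x'=d-\eta g$, inequality (4) gives

$$
V'^2-V^2\le-\alpha\|z-x\|^2+Z,\qquad
Z:=-2\eta\langle z+d,g\rangle+2\eta\langle x',Hd\rangle+2\eta^2\|g\|^2.
$$

Put $D:=\|z\|_H^2+\|d\|_H^2$. Then $\mathbb E\|g\|^2\le2\|x'\|_H^2+2\|d\|_H^2\le6D$. On $\{V=1\}$, it follows that

$$
|Z|\le C\eta,\qquad\mathbb EZ\le-2\eta D+12\eta^2D,\qquad\mathbb EZ^2\le C\eta^2D.
$$

Take $q=c/\eta$ with $c$ small. If $q\le2$, the claim follows from Lemma 2.1. Otherwise $\eta<c/2$, and the bound $e^u\le1+u+u^2$ for $|u|\le1$ yields

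$$
\mathbb E[V'^q]\le\exp\big(-\tfrac12q\alpha\|z-x\|^2-\tfrac14q\eta D\big)<1.
$$

Lemma 2.2(a) applies.

(b) Let $a=(1,0)$ with probability $\gamma:=\alpha/\eta$, and let $a=(0,1)$ otherwise. Let $b$ be an independent random sign. Call a sample *rare* if $a=(1,0)$, and write $x,z$ for first coordinates. If $\xi$ is not rare, the homogeneous recursion is

$$
x'=x+\alpha(z-x),\qquad z'=z-\eta x'\mathbf 1\{\zeta\text{ is rare}\}.
$$

Put $T_1:=\lfloor1/(120\alpha)\rfloor$, $T_2:=\lceil2/\alpha\rceil$, and $k:=\lceil5/\eta\rceil\le T_1$. Require that exactly $k$ of the first $T_1$ samples $\zeta$ are rare, and that no other sample in the $T_1+T_2$ steps is rare. This event has probability at least

$$
(\gamma T_1/k)^k(1-\gamma)^{2(T_1+T_2)}\ge e^{-C/\eta}.
$$

Let $\mathcal K:=\{x\ne0,\ |z-x|\le|x|/2\}$, and normalize a starting state in $\mathcal K$ to $x=1$. Since $5\le k\eta\le7$, induction gives $|x-1|\le0.1$ and $|z|\le10$ during the first $T_1$ steps. At their end, $z\le1.5-5(0.9)=-3$.

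During the next $T_2$ steps, $z$ is constant and $|x-z|$ falls to at most $e^{-2}(|z|+1.1)\le|z|/5$. The final state lies in $\mathcal K$ and has $|x|\ge2$. Apply Lemma 2.2(b) with $Q=|x|$ and $\Gamma=2$. ∎

## C Appendix: Analysis for nonquadratic losses

Put $x^\star=0$ and $\gamma:=\alpha/\eta$. Fix a small $r_0\le1$ such that, on the ball of radius $2r_0$,

$$
0<\ell_-\le\ell_i''(a_i^\top x)\le L,\qquad\|\nabla f_i(x)\|\le G,\qquad\nabla^2f(x)\succeq\mu I.
$$

Constants below do not depend on $r\le r_0$ or on $m$. We take $m$ large depending on $r$.

Let $\tau:=\min\{t:\|x_t\|\ge r\}$. The probability in Theorem 3.5 lies between $\mathbb P(\tau\le m)/(m+1)$ and $\mathbb P(\tau\le m)$, so it suffices to estimate the latter. Inside the ball,

$$
v'=\beta(I-\eta\bar A)v+\alpha\nabla f_\zeta(x'), \tag{7}
$$

where $\bar A$ is the average of $\nabla^2f_\xi$ over the segment $[x,x']$. Thus $\bar A=k\,a_\xi a_\xi^\top$ with $k\in[\ell_-,L]$, and $\mathbb E\bar A\succeq\mu I$.

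We use one consequence of optional stopping. Suppose that $Y_t\ge0$, that $Y_0\le K$, and that $\mathbb E[Y_{t+1}\mid\mathcal F_t]\le Y_t+K$ before a stopping time $\sigma$. Then

$$
\mathbb P(\sigma\le m,\ Y_\sigma\ge y)\le(m+1)K/y. \tag{8}
$$

### C.1 Exits at low speed

**Lemma C.1.** *Let $\bar v=\bar v_m>0$ tend to zero, and let $\sigma:=\min\{t:\|x_t\|\ge r\text{ or }\|v_t\|>\bar v\}$. For every $\rho$,*

$$
\mathbb P(\sigma\le m,\ \|v_\sigma\|\le\bar v)\le(m+1)\exp\Big(-c\min\Big\{\frac{r^2}\alpha,\frac r{\eta\bar v}\Big\}\Big).
$$

*Proof.* Put $e:=v-\nabla f(x)$. Before $\sigma$, we have $\|e\|\le2Lr$ and $e'=\beta e+\Delta$, where $\Delta$ is centered and $\|\Delta\|\le C(\eta\|v\|+\alpha)$. Together with (7) and Young's inequality, this gives

$$
\begin{aligned}
\|e'\|^2&\le(1-\alpha)\|e\|^2+2\beta\langle e,\Delta\rangle+\|\Delta\|^2,\\
\|v'\|^2&\le(1-\mu\eta)\|v\|^2+C\alpha^2/\eta+\chi,
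\end{aligned}
$$

where $\chi:=-2\eta\langle v,(\bar A-\mathbb E\bar A)v\rangle$. Define

$$
Y:=\exp(\lambda\|e\|^2+\nu\|v\|^2),\qquad
\lambda:=c_1\min\{1/\alpha,1/(r\eta\bar v)\},\qquad
\nu:=C_1\lambda^2r^2\eta,
$$

with constants satisfying $c_1C_1\le1$.

Then $\nu\bar v\le\lambda r$. The centered variable $2\lambda\beta\langle e,\Delta\rangle+\nu\chi$ is therefore bounded by $C\lambda r(\eta\|v\|+\alpha)$. Also, $\lambda r^2\ge1$ for large $m$. Hoeffding's lemma gives

$$
\log\mathbb E[Y'/Y]\le-\lambda\alpha\|e\|^2+(C_0-\mu C_1)\lambda^2r^2\eta^2\|v\|^2+C_0(1+C_1)\lambda^2r^2\alpha^2,
$$

where $C_0$ does not depend on $c_1$ or $C_1$. Take $C_1=C_0/\mu$ and then $c_1$ small. The right side is at most $-\lambda\alpha(\|e\|^2-\mu^2r^2/16)$.

If $\|e\|\ge\mu r/4$, then $\mathbb EY'\le Y$. Otherwise $\mathbb EY'\le K:=\exp(\lambda\mu^2r^2/8)$, since $\nu\bar v^2=o(\lambda)$. On the event in the lemma, $\|e_\sigma\|\ge\mu r-\bar v\ge\mu r/2$, so $Y_\sigma\ge K^2$. Apply (8). ∎

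### C.2 The proof of Theorem 3.5: Independent samples

Let $\rho>0$.

*Upper bound on the probability.* In (7), $\|(I-\eta\bar A)v\|\le\|v\|$ for every sample. Since the $a_i$ span $\mathbb R^p$, at least one sample satisfies $\|(I-\eta\bar A)v\|\le(1-c\eta)\|v\|$.

Choose $\theta>0$ with $e^{\theta G}(1-\frac1{2n})=1$, and put $Y:=\exp(\theta\|v\|/\alpha)$. Before $\sigma$,

$$
\mathbb E[Y'/Y]\le e^{\theta G}\big(1-\tfrac1n+\tfrac1ne^{-c\theta\|v\|/\gamma}\big).
$$

This is at most one when $\|v\|\ge C\gamma$. Otherwise $Y'\le e^{C'/\eta}$. By (8),

$$
\mathbb P(\sigma\le m,\ \|v_\sigma\|>\bar v)\le(m+1)\exp(C'/\eta-\theta\bar v/\alpha).
$$

Take $\bar v:=\sqrt{r\gamma}$. Then $\bar v/\alpha=r/(\eta\bar v)\asymp\sqrt{rm}$, which is much larger than $1/\eta$ and much smaller than $r^2/\alpha$. Since $\sigma\le\tau$, adding the bound of Lemma C.1 gives $\mathbb P(\tau\le m)\le e^{-c\sqrt{rm}}$.

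*Lower bound on the probability.* Take $j$ with $\nabla f_j(0)\ne0$, and take $a_i$ not parallel to $a_j$. For small $r_0$, there is a unit vector $u\perp a_i$ with $\langle u,\nabla f_j\rangle\ge c$ on the ball.

Suppose that $\xi_t=i$ and $\zeta_t=j$ at every step. Then (7) gives $\langle u,v_t\rangle\ge c(1-\beta^t)$ for $t<\tau$. Hence $\|x_t\|\ge c'\alpha\eta\,t(t-1)$ for $t\le\min\{\tau,1/\alpha\}$. This forces an exit within $T\le C\sqrt{rm}$ steps. The required sample sequence has probability $(\rho/n^2)^T\ge e^{-C'\sqrt{rm}}$. ∎

### C.3 The proof of Theorem 3.5: A shared sample

Let $\rho=0$. We use the following theorem of Aharoni, Duchet, and Wajnryb [14]: *any sequence in $\mathbb R^p$ obtained from a point by successive orthogonal projections onto members of a finite family of affine hyperplanes is bounded.*

It follows that the set of images of $0$ under all finite compositions of these projections is bounded. Indeed, each composition $R$ is nonexpansive, so $\|R(y)\|\ge\|R(0)\|-\|y\|$. If the set were unbounded, we could concatenate compositions to form one unbounded sequence.

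*Upper bound on the probability.* Let $P_{i,s}$ be the projection onto $\{w:a_i^\top w=s\}$, and put $\bar s:=2G/\ell_-$. Let $\mathcal K$ be the convex hull of $0$ and its images under all compositions of the maps $P_{i,\pm\bar s}$. This set is bounded. Since $P_{i,s}w$ is affine in $(w,s)$, the set $\mathcal K$ is invariant under every $P_{i,s}$ with $|s|\le\bar s$.

Put $w:=v/\gamma$. For $\xi=\zeta=i$, equation (7) reads

$$
w'=\beta\big[(1-\eta k)w+\eta kP_{i,s}w\big],\qquad s:=\frac{\ell_i'(a_i^\top x')}{\beta k}\in[-\bar s,\bar s].
$$

By induction, $w_t\in\mathcal K$ and $\|v_t\|\le C\gamma$ for all $t\le\tau$. Lemma C.1 with $\bar v=C\gamma$ gives $\mathbb P(\tau\le m)\le(m+1)e^{-cr^2/\alpha}$.

*Lower bound on the probability.* Take $j$ with $\nabla f_j(0)\ne0$. Put $u:=\nabla f_j(0)/\|\nabla f_j(0)\|$ and $\vartheta:=(L+1)r/\|\nabla f_j(0)\|$. We have $\vartheta<1$ for small $r_0$.

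Under a new law $\mathbb Q$, draw the shared index equal to $j$ with probability $\vartheta$, and uniformly otherwise. The mean objective becomes $\tilde f:=(1-\vartheta)f+\vartheta f_j$. It satisfies $\langle u,\nabla\tilde f(x)\rangle\ge r$ for $\|x\|\le r$.

The error $\tilde e:=v-\nabla\tilde f(x)$ obeys $\mathbb E_{\mathbb Q}\tilde e'=\beta\tilde e$. Before $\tau$, the process $\langle u,x_t-\tilde e_t/\gamma\rangle$ therefore has conditional drift

$$
-\eta\langle u,\nabla\tilde f(x_t)\rangle\le-\eta r.
$$

Its absolute value is at most $Cr/\gamma$ for $t\le\tau$. Optional stopping gives $\mathbb E_{\mathbb Q}\tau\le C/\alpha$. Thus $\mathbb Q(\tau\le T)\ge\frac12$ for some $T\le C'/\alpha\le m$.

The relative entropy of one tilted sample is at most $n\vartheta^2$. The data-processing inequality now yields

$$
\tfrac12\log\frac1{\mathbb P(\tau\le T)}\le Tn\vartheta^2+\log2\le Cr^2/\alpha.
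$$

Since $1/\alpha\asymp m^{2/3}$, the proof is complete. ∎
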